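# Independent Learning Beyond Potential Games: Finite-time Convergence to Nash Equilibria with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In identical-interest games, independent natural policy gradient methods find an approximate Nash equilibrium (NE) in a number of iterations that does not depend on the number of agents. Their analysis needs a potential function, so it does not cover even two competing teams. In arbitrary games, every learning rule needs time exponential in the number of agents.

We show that the potential function can be dispensed with. It suffices that the squared norm of the joint natural policy gradient is bounded by some $\kappa$. This holds with $\kappa=O(k)$ in every general-sum game among $k$ teams of any size. We give a symmetric rule, with no communication or shared randomness, that stops at an $\epsilon$-NE after $\exp(\widetilde O(\kappa/\epsilon^2))$ rounds in expectation for a fixed number of actions, whatever the number of agents. A lower bound shows that this exponent is optimal up to a logarithmic factor, already for two teams and even for centralized algorithms. The rule extends to realized-payoff feedback and to general-sum Markov games. Underlying these results is the fact that if every agent draws its policy from one game-independent distribution, the profile is an $\epsilon$-NE with probability bounded below independently of the number of agents.

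## 1 Introduction

In independent learning, each agent adjusts its policy using only its own payoffs. The approach is meant for large populations, so a basic question is how the time to equilibrium grows with the number $N$ of agents.

Two very different answers are known. Cen, Chen and Chi [CCC22] proved that entropy-regularized natural policy gradient (NPG) finds an $\epsilon$-NE of a potential game in $\widetilde O(\min\{\sqrt N,\Phi_{\max}\}\Phi_{\max}/\epsilon^4)$ iterations, where $\Phi_{\max}$ is the range of the potential. When all agents share one payoff, $N$ disappears from this bound. In arbitrary games, by contrast, even a centralized algorithm needs $2^{\Omega(N)}$ payoff queries [Bab16, Rub16].

Many large systems lie between these cases. Competing fleets, or voters choosing among a few alternatives, involve many agents but few distinct interests. Such games generally have no potential. A single agent can be decisive, and which agents are decisive can change with the policies of all the others. We prove that independent learning in these games is still possible at a rate free of $N$.

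### 1.1 Our contributions

We measure a game by its *gradient energy* $\kappa$, a bound on the squared Fisher norm of the joint natural gradient. In potential games one can take $\sqrt\kappa$ of order $\min\{\sqrt N,\Phi_{\max}\}$, the quantity that sets the step size in [CCC22]. The energy is also bounded in many games without a potential. For a fixed number of actions, our results are as follows.

- **Convergence at a rate free of $N$.** An independent rule reaches an $\epsilon$-NE, and stays there, after $\exp(\widetilde O(\kappa/\epsilon^2))$ rounds in expectation. If agents see only their realized payoffs, the number of plays grows as $\log N$. The rule also learns Markov perfect equilibria of general-sum Markov games among teams.
- **Equilibria can be guessed.** Policies drawn i.i.d. from a fixed distribution form an $\epsilon$-NE with probability $\exp(-\widetilde O(\kappa/\epsilon^2))$. This gives an approximation scheme with running time nearly linear in $N$.
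- **A nearly matching lower bound.** For every $k\ge2$, games among $k$ teams require $\exp(\Omega(k/\epsilon^2))$ queries, even for a centralized algorithm.

### 1.2 Related works

**Independent learning in potential games.** Finite-time guarantees for static and Markov potential games appear in [CCC22, DWZJ22, SLZKS23, ABH24]. They rest on the increase of a potential.

**Uncoupled dynamics in general games.** Regret testing and its relatives [FY06, GL07, Bab12] let dissatisfied agents search at random, and satisficing paths [YAY23, YAPY24] describe the underlying structure. Our rule belongs to this family. These works give no convergence time independent of $N$.

**Large games and team games.** Algorithms for large games usually assume anonymity [DP07] or that every agent has small influence [KM02, GMW16]. We assume neither. That few agents can be pivotal at once is a classical observation [FLP98, AS00], and Lemma 2.2 consists of standard estimates of this kind. Recent hardness results cover min-max optimization [BC26, BCCH26] and two-team zero-sum games [APSY26].

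**Techniques.** Theorem 3.4 gives an oblivious algorithm in the sense of [DP09], and its proof is reminiscent of random separation [CaCC06]. The sparsification step refines the sampling method of [LMM03, BBP14]. The lower bound adapts the hidden path of [HPV89] and the imitation games of [Bab16, Rub16].

### 1.3 Notation and paper organization

All agents have the action set $\mathcal A$, with $m=|\mathcal A|\ge2$. We write $\nu$ for the uniform distribution on $\mathcal A$ and $e_a$ for the point mass at $a$. Constants in $O(\cdot)$ are absolute, and $\widetilde O$ hides logarithmic factors in $\kappa/\epsilon$ and factors depending only on $m$.

Section 2 defines the gradient energy, Section 3 states the rule and the results, and Section 4 proves the main theorem. Section 5 concludes. The remaining proofs are in the appendix.

## 2 Games with Bounded Gradient Energy

### 2.1 General-sum games

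Agent $i\in[N]$ has a utility $u_i:\mathcal A^N\to[0,1]$, extended by expectation to product profiles $\pi=(\pi_1,\dots,\pi_N)$. Its *marginalized utility* is $r_i^\pi(a)=u_i(a,\pi_{-i})$. Define
$$\mathrm{gap}_i(\pi)=\max_a r_i^\pi(a)-\langle\pi_i,r_i^\pi\rangle,\qquad \mathrm{stake}_i(\pi)=\max_a r_i^\pi(a)-\min_a r_i^\pi(a).$$
The gap never exceeds the stake. A profile is an *$\epsilon$-NE* if every gap is at most $\epsilon$. A *$k$-team game* is a game with at most $k$ distinct utility functions. Teammates randomize independently.

### 2.2 Gradient energy

Under softmax parameterization, the squared Fisher norm of agent $i$'s natural gradient is the variance of $r_i^\pi$ under $\pi_i$.

**Definition 2.1.** A game has *energy at most $\kappa$* if every profile $\pi$ satisfies
$$\sum_{i=1}^N\operatorname{Var}_{a\sim\pi_i}\big(r_i^\pi(a)\big)\le\kappa .$$

**Lemma 2.2.** *Every game has energy at most $N/4$. The energy is also at most*

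1. *$\Phi_{\max}^2/4$, if the game has a potential with values in $[0,\Phi_{\max}]$;*
2. *$k/4$, if the utilities span a space of dimension at most $k$, as in a $k$-team game;*
3. *$\frac12\log|\mathcal O|$, if the joint action generates a random outcome $o$ in a finite set $\mathcal O$, and $u_i$ is the expectation of some $v_i(o)\in[0,1]$.*

The proof is in Appendix A.

## 3 Finite-Time Global Convergence of Independent Guess-and-Check

### 3.1 The learning rule

Fix $\epsilon\in(0,1/2]$ and an energy bound $\kappa\ge1$. The rule uses the following parameters, none of which involves $N$:
$$\delta=\frac{\epsilon}{50},\qquad \alpha=25\delta,\qquad\gamma=\frac\alpha m,\qquad n=\frac{2\kappa}{\gamma\delta^2},\qquad p=\frac1{4n},$$
$$K_0=\Big\lceil\frac4{\delta^2}\log\frac{20m\kappa}{\alpha^2}\Big\rceil,\qquad K=K_0\Big\lceil\frac{2m\kappa}{\alpha^2\delta}\Big\rceil,\qquad s=\min\{m,4K_0\}\frac{\kappa}{\alpha^2},$$
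$$q=\frac12\Big(\frac p{m^2K}\Big)^s,\qquad L=\big\lceil(48n^3/q^2)^2\big\rceil .$$
With $\ell=\log(m\kappa/\epsilon)$, both $1/q$ and $L$ are $\exp(O(D))$, where
$$D=\frac{\kappa\,\ell}{\epsilon^2}\,\min\Big\{m,\frac{\ell}{\epsilon^2}\Big\}.$$

**The prior.** For $w\in\mathbb R_{\ge0}^{\mathcal A}$ with $\sum_aw_a\le1$, let
$$\pi[w]=\nu+(1-\alpha)\sum_aw_a(e_a-\nu).$$
This policy is *$\gamma$-mixed*, meaning that every action has probability at least $\gamma$. Call $w$ a *grid weight* if $Kw$ is integral. Its *size* is its number of nonzero entries.

A draw from the *prior* is the policy $\pi[w]$ for the following random $w$. With probability $1-p$, set $w=0$. Otherwise, choose a size uniformly from $\{1,\dots,\min(m,K)\}$, and then a uniformly random grid weight of that size. Each grid weight of size $j\ge1$ has probability at least $(p/(m^2K))^j$.

**Feedback.** After a round with profile $\pi$, agent $i$ sees a vector within $\delta$ of $r_i^\pi$ in every entry. The error may be any fixed function of $\pi$, and zero error is the model of [CCC22]. From this vector the agent computes an *observed* gap and stake, each accurate to $2\delta$.

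> **Algorithm 1: Independent guess-and-check.** Initially every agent is awake. Time is divided into epochs of $L+1$ trials. In each trial, all agents do the following in parallel.
>
> 1. *Guess round.* An awake agent plays a fresh draw from the prior. A sleeping agent keeps its policy.
> 2. *Check round.* An awake agent whose observed stake in the guess round was below $10\delta$ plays $\nu$. Every other agent repeats its policy.
> 3. An agent *complains* if, in the check round, its observed gap exceeds $40\delta$, or if its policy differs from $\nu$ and its observed stake is below $10\delta$. A sleeping agent that complains wakes with probability $p$.
>
> Agents that complain in the last trial of an epoch start the next epoch awake. All others start it asleep, with their current policies.

An agent stores a policy, a status and a round counter. It never observes another agent's action, payoff or complaint.

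### 3.2 Finite-time global convergence

**Theorem 3.1.** *In every game of energy at most $\kappa$, there is almost surely a round from which Algorithm 1 plays one fixed $\epsilon$-NE forever. The expected index of this round is at most $\exp(O(D))$.*

For fixed $m$, the bound is $(\kappa/\epsilon)^{O(\kappa/\epsilon^2)}$. For fixed $\kappa$ and $\epsilon$, it is $m^{O(\log m)}$. The theorem is proved in Section 4, and the next two corollaries in Appendix C.

**Corollary 3.2 (realized payoffs).** *Suppose each agent sees only its own sampled actions and the resulting payoffs. Given $N\ge2$ and $\beta\in(0,1/2)$, a variant of Algorithm 1 settles forever at an $\epsilon$-NE within $\exp(O(D))\,\mathrm{polylog}(1/\beta)\log N$ plays, with probability at least $1-\beta$.*

**Corollary 3.3 (Markov games).** *Consider a $k$-team Markov game with $S$ states, horizon $H$ and rewards in $[0,1]$. Suppose that in each round every agent sees its own marginalized $Q$-function. Then, with probability at least $1-\beta$, independent learners settle at an $\epsilon$-Markov perfect equilibrium within $\exp(O(D'))\log(2S/\beta)$ rounds. Here $D'$ is $D$ with $(\kappa,\epsilon)$ replaced by $(k,\epsilon/H^2)$.*

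**Guessing an equilibrium.** The search succeeds because approximate equilibria have substantial mass under the prior.

**Theorem 3.4.** *In every game of energy at most $\kappa$, independent draws from the prior form a $0.6\epsilon$-NE with probability at least $q=\exp(-O(D))$. Consequently, for $N\ge2$, an $\epsilon$-NE can be computed with probability $2/3$ using $\exp(O(D))\log N$ payoff queries and $\exp(O(D))\,N\log N$ further operations.*

A payoff query returns all utilities at one pure profile. About $pN$ agents leave $\nu$ in a draw, so the guess is far from any fixed target profile. The proof shows that their combined effect is nevertheless small for all $N$ agents at once.

**Optimality.** The exponential dependence on $\kappa/\epsilon^2$ is necessary.

**Theorem 3.5.** *There are constants $c,\epsilon_0>0$ with the following property. Let $k,m\ge2$ and $\epsilon\le\epsilon_0$. Any randomized algorithm that finds an $\epsilon$-NE with probability $1/2$ in all $k$-team games with $O(k/\epsilon^2)$ agents needs at least $m^{ck/\epsilon^2}$ payoff queries. The same bound holds if each query is a mixed profile, answered by the feedback of Section 3.1 for all agents, even when the allowed error is reduced to $m^{-ck/\epsilon^2}$.*

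The proof is in Appendix D.

**Comparisons with prior art.** To our knowledge, Theorem 3.1 is the first convergence time to NE that is free of $N$ for independent learning in general-sum team games, or even in two-team zero-sum games. For fixed $m$, Theorem 3.5 shows that a central coordinator could improve its exponent by at most a logarithmic factor. In potential games, the polynomial rate of [CCC22] remains better. Theorem 3.5 shows that such a rate is impossible once a second team is present, as is a logarithmic dependence on $m$.

## 4 Proof of Theorem 3.1

We begin with three lemmas. Let $\bar r^\pi\in[-1,1]^{N\times m}$ have entries $r_i^\pi(a)-\langle\nu,r_i^\pi\rangle$. It is affine in each agent's policy. A change of at most $\delta$ in every entry changes each stake by at most $2\delta$, and likewise the gap of any fixed policy.

**Lemma 4.1 (few agents have a stake).** *If $\pi$ is $\gamma$-mixed, then $\|\bar r^\pi\|_2^2\le\kappa/\gamma$, and at most $n$ agents have stake at least $\delta$.*

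*Proof.* We have $\|\bar r_i^\pi\|_2^2=\min_c\sum_a(r_i^\pi(a)-c)^2\le\operatorname{Var}_{\pi_i}(r_i^\pi)/\gamma$ and $\mathrm{stake}_i^2\le2\|\bar r_i^\pi\|_2^2$. Sum over $i$. ∎

**Lemma 4.2 (simultaneous guessing has little effect).** *Let $\pi$ be $\gamma$-mixed, and let $U$ be any set of agents that play $\nu$ in $\pi$. Form $\pi'$ by letting the agents of $U$ draw independently from the prior. With probability at least $1/2$, both of the following hold:*

- *$\|\bar r^{\pi'}-\bar r^\pi\|_\infty\le\delta$;*
- *every agent with $\pi_i'\ne\pi_i$ has stake below $3\delta$ at $\pi'$.*

*Proof.* For $j\in U$ write $\pi_j'=\nu+\chi_j(\xi_j-\nu)$, where $\chi_j$ is Bernoulli$(p)$ and $\xi_j$ is an independent draw from the second branch of the prior. That branch is invariant under permutations of $\mathcal A$, so $\mathbb E\xi_j=\nu$. Expanding in each policy gives
$$\bar r^{\pi'}=\bar r^\pi+\sum_{\emptyset\ne T\subseteq U}\Big(\prod_{j\in T}\chi_j\Big)Z_T,$$
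where $Z_T$ is a multilinear function of $(\xi_j-\nu)_{j\in T}$.

The vectors $Z_T$ have mean zero and are pairwise orthogonal in $L^2$. Setting every $\chi_j=1$ gives a $\gamma$-mixed profile, so Lemma 4.1 yields $\sum_T\mathbb E\|Z_T\|_2^2\le\kappa/\gamma$. Therefore
$$\mathbb E\|\bar r^{\pi'}-\bar r^\pi\|_2^2=\sum_{T\neq\emptyset}p^{|T|}\,\mathbb E\|Z_T\|_2^2\le\frac{p\kappa}\gamma=\frac{\delta^2}8 .$$
The first claim thus fails with probability at most $1/8$.

Except with probability $pn=1/4$, no agent with stake at least $\delta$ at $\pi$ changes its policy. Together with the first claim, this gives the second. ∎

**Lemma 4.3 (a sparse target).** *Let $W\subseteq[N]$, and fix $\gamma$-mixed policies outside $W$. There are grid weights $(w_i)_{i\in W}$ of total size at most $s$ such that, when each $i\in W$ plays $\pi[w_i]$,*

- *every $i\in W$ has gap at most $28\delta$;*
- *every $i\in W$ with $w_i\ne0$ has stake at least $23\delta$.*

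*Proof.* See Appendix B. ∎

Call the resulting profile a *target*, and call $\{i\in W:w_i\neq0\}$ its *support*. The agents of the support all draw their target weights from the prior with probability at least $2q$.

*Proof of Theorem 3.4.* Take a target with $W=[N]$. Condition on its support drawing the target weights, and apply Lemma 4.2 to all other agents. With probability at least $q$ overall, agents that play their target policy have gap at most $30\delta=0.6\epsilon$, and all others have stake below $3\delta$.

For the algorithm, draw $\lceil3/q\rceil$ profiles. Each is $\gamma$-mixed, so $O(\gamma^{-1}\delta^{-2}\log(Nm/q))$ sampled plays per profile estimate all marginalized utilities to accuracy $\delta$, with overall probability $0.9$. Output a profile whose estimated gaps are all at most $40\delta$. ∎

To prove Theorem 3.1, we must show that the agents can stop at a successful guess without being told that it succeeded. We use only three properties of the feedback, all immediate in the model of Section 3.1.

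- **(P1)** Each decision of an agent is the one Algorithm 1 prescribes for some vector within $\delta$ of its marginalized utility.
- **(P2)** Within an epoch, given all earlier rounds, the joint law of the decisions in a guess or check round depends only on the current profile, the awake set and the history before the epoch.
- **(P3)** If nobody complains in the last trial of an epoch, nobody complains again.

Fix an epoch and condition on the earlier history. Let $W_t$ be the awake set at the start of trial $t=0,1,\dots,L$. For the analysis, extend this sequence by letting the trials continue forever. By (P2), $(W_t)$ is a time-homogeneous Markov chain of increasing sets.

Let $B$ be the set of agents that start the epoch asleep with a policy other than $\nu$. They did not complain in the preceding round, so their stakes in that round were at least $8\delta$. Hence $|B|\le n$ by Lemma 4.1. In the first epoch, $B=\emptyset$.

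For each $W\supseteq W_0$, fix a target $\pi^W$ in which the agents outside $W$ keep their sleeping policies.

### 4.1 Step 1: hit the target

From state $W$, the check round plays exactly $\pi^W$ with probability at least $q$.

To see this, condition on the support drawing its target weights, and apply Lemma 4.2 to the rest of $W$. On the event of that lemma, support agents observe a stake of at least $19\delta$ and keep their policies. Every other awake agent that left $\nu$ observes a stake below $5\delta$ and returns to $\nu$.

By Lemma 4.3 and (P1), no awake agent complains at $\pi^W$. Call $W$ *good* if a check round at $\pi^W$ produces no complaint with probability at least $1/2$. Otherwise call $W$ *bad*.

### 4.2 Step 2: bound the time spent in bad states

For $C\subseteq B$, let $R(C)$ be the set of agents that have stake at least $3\delta$ at $\pi^W$ for some $W$ with $B\setminus W=C$. We claim that
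$$|R(C)|\le n/q.\tag{1}$$

Consider a random profile in which the agents of $C$ keep their sleeping policies and all other agents draw from the prior. Its law does not depend on $W$. Take $j\in R(C)$, witnessed by $\pi^W$. In $\pi^W$, every agent outside $C$ and the support plays $\nu$. Conditioning on the support and applying Lemma 4.2 shows that $j$ has stake at least $\delta$ in the random profile with probability at least $q$. At most $n$ agents have such a stake at once, so taking expectations proves (1).

Call a trial from state $W$ *productive* if it wakes an agent of $B\cup R(B\setminus W)$. Along any trajectory, $B\setminus W_t$ takes at most $n+1$ values. The number of productive trials is therefore at most
$$n+(n+1)n/q\le3n^2/q .$$

An agent that complains at $\pi^W$ is asleep. Either it lies in $B$, or it plays $\nu$ with gap above $38\delta$ and so lies in $R(B\setminus W)$. By Step 1, a trial from a bad state is thus productive with probability at least $qp/2$. It follows that
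$$\sum_{t\ge0}\mathbb P(W_t\text{ is bad})\le\frac{3n^2}{q}\cdot\frac2{qp}=\frac{24n^3}{q^2}.\tag{2}$$

### 4.3 Step 3: control the last trial

We need a bound at the particular time $L$, whereas (2) bounds a sum. This is why complaining agents wake only with probability $p$.

In any trial at most $2n$ sleeping agents complain, since each lies in $B$ or has stake at least $\delta$. The chain therefore stays in place with probability at least $1-2np=1/2$. So its kernel is $(I+P')/2$ for some Markov kernel $P'$.

Let $(W'_j)$ be the chain with kernel $P'$ started at $W_0$. Then $W_t$ has the law of $W'_{J_t}$ for an independent $J_t\sim\mathrm{Bin}(t,1/2)$. Since $\sum_t\mathbb P(J_t=j)=2$ for every $j$, the bound (2) also holds for $(W_j')$. Using $\max_j\mathbb P(J_L=j)\le L^{-1/2}$, we obtain
$$\mathbb P(W_L\text{ is bad})\le\frac1{\sqrt L}\sum_{j\ge0}\mathbb P(W_j'\text{ is bad})\le\frac12 .$$
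Together with Step 1, this gives
$$\mathbb P(\text{nobody complains in the last trial}\mid\text{history before the epoch})\ge q/4.\tag{3}$$

On this event all gaps are at most $42\delta<\epsilon$, and by (P3) the profile never changes again. The expected number of rounds until this happens is at most $8(L+1)/q=\exp(O(D))$. ∎

## 5 Conclusions and Discussions

Bounded gradient energy suffices for independent learning of Nash equilibria in a time that does not depend on the population size. For a fixed number of actions, the optimal exponent is $\kappa/\epsilon^2$ up to a logarithmic factor, with or without coordination. Several questions remain open.

- For fixed $\kappa$ and $\epsilon$, the upper bound is quasi-polynomial in $m$ and the lower bound is polynomial. Which is correct for independent learners?
- Can the common round counter be removed without slowing convergence?
- Does Theorem 3.5 extend from exponentially accurate feedback to exact feedback?

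## Appendix A. Proof of Lemma 2.2

Each variance is at most $1/4$, which gives the first bound.

For items 1 and 2, work in $L^2(\pi)$. The functions $\psi_i(\mathbf a)=r_i^\pi(a_i)-u_i(\pi)$ have mean zero and are pairwise orthogonal, and $\|\psi_i\|^2$ is the $i$-th variance. Let $\hat\psi_i$ be the normalization of each nonzero $\psi_i$. Then $\|\psi_i\|=\langle u_i-u_i(\pi),\hat\psi_i\rangle$.

1. Since $u_i-\Phi$ does not depend on $a_i$, we have $\|\psi_i\|=\langle\Phi-\Phi(\pi),\hat\psi_i\rangle$. Bessel's inequality gives $\sum_i\|\psi_i\|^2\le\operatorname{Var}\Phi\le\Phi_{\max}^2/4$.
2. Let $P$ project onto the span of the centered utilities. Then $\|\psi_i\|\le\frac12\|P\hat\psi_i\|$, and $\sum_i\|P\hat\psi_i\|^2\le\operatorname{tr}P\le k$.
3. By Pinsker's inequality, the $i$-th variance is at most half the mutual information $I(a_i;o)$. The actions are independent, so $\sum_iI(a_i;o)\le I(\mathbf a;o)\le\log|\mathcal O|$. ∎

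## Appendix B. Proof of Lemma 4.3

### B.1 An equilibrium close to uniform

Let $g_i(\pi)=\max_a\bar r_i^\pi(a)$, the gap of $\nu$ against $\pi_{-i}$. Set
$$\lambda_i(\pi)=1-\frac{\alpha}{\max\{\alpha,g_i(\pi)\}}\in[0,1-\alpha].$$
For $i\in W$, map $\pi$ to the set of policies $(1-\lambda_i)\nu+\lambda_ib_i$, where $b_i$ ranges over the mixed best responses to $\pi_{-i}$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\pi$.

At $\pi$, each $i\in W$ has gap $(1-\lambda_i)g_i\le\alpha$, with equality when $\lambda_i>0$. In that case its stake is at least $\alpha$, and
$$\operatorname{Var}_{\pi_i}(r_i^\pi)\ge\alpha^2\,\pi_i(\operatorname{supp}b_i)\ge\alpha^2\max\Big\{\lambda_i,\frac{|\operatorname{supp}b_i|}m\Big\}.$$
Write $\pi_i=\pi[w_i]$ with $w_i=\lambda_ib_i/(1-\alpha)$. The energy bound gives
$$\sum_{i\in W}\|w_i\|_1\le\frac{2\kappa}{\alpha^2},\qquad\sum_{i\in W}|\operatorname{supp}w_i|\le\frac{m\kappa}{\alpha^2}.\tag{4}$$

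### B.2 Rounding when $m\le4K_0$

Round every weight down to a multiple of $1/K$. By (4), the total size is at most $s$, and the policies move by at most $2m\kappa/(\alpha^2K)\le\delta$ in total $\ell_1$ distance. Each expected payoff then changes by at most $\delta/2$, so each gap and stake changes by at most $\delta$. Since $\alpha=25\delta$, the lemma follows in this case.

### B.3 Sampling when $m>4K_0$

Each $i\in W$ draws $K_0$ independent weight vectors. Each draw equals $e_a$ with probability $w_{i,a}$, and is zero otherwise. Their average $\hat w_i$ is a grid weight because $K_0$ divides $K$. Let $\hat\pi$ be the resulting profile. By (4) and Markov's inequality, the total size is at most $s$ with probability at least $1/2$.

Fix an entry $(i,a)$ and let $Y=\bar r_i^{\hat\pi}(a)-\bar r_i^\pi(a)$. Let $Y_1$ be the same quantity when each agent uses a single draw. It has mean zero, satisfies $|Y_1|\le2$, and has variance $\sigma_{i,a}^2\le1$. Single-draw profiles are $\gamma$-mixed, so Lemma 4.1 gives
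$$\sum_{i,a}\sigma_{i,a}^2\le\kappa/\gamma .$$

By multilinearity, $Y$ is the average of $Y_1$ over all ways of selecting one draw per agent. Group these selections into orbits under the simultaneous cyclic shift of the draw indices. Each orbit consists of $K_0$ independent copies of $Y_1$. Take $t=\delta K_0/2$. Jensen's inequality over the orbits, and the bound $e^x\le1+x+x^2$ for $|x|\le1$, give
$$\mathbb E\cosh(tY)-1\le e^{\sigma_{i,a}^2t^2/K_0}-1\le\sigma_{i,a}^2\,e^{\delta^2K_0/4}.$$
Since $t\delta\ge2$, we have $\cosh(t\delta)-1\ge\frac14e^{\delta^2K_0/2}$. Hence
$$\mathbb P(|Y|>\delta)\le4\sigma_{i,a}^2\,e^{-\delta^2K_0/4}.$$
Summing over all $Nm$ entries shows that $\|\bar r^{\hat\pi}-\bar r^\pi\|_\infty\le\delta$, except with probability $4(\kappa/\gamma)e^{-\delta^2K_0/4}\le1/5$.

At most $m\kappa/\alpha^2$ agents have $w_i\ne0$. By Hoeffding's inequality, $\langle\pi_i-\hat\pi_i,r_i^\pi\rangle\le\delta$ holds for all of them, except with probability $(m\kappa/\alpha^2)e^{-2\delta^2K_0}\le1/20$.

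Some outcome therefore satisfies all three requirements. For that outcome, gaps in $W$ are at most $\alpha+3\delta$. Also, $\hat w_i\ne0$ implies $w_i\ne0$, so such agents have stake at least $\alpha-2\delta$. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 3.2

In epoch $e$, put $\rho_e=\delta/(5e^2)$ and replace each round by $O(\gamma^{-1}\rho_e^{-2}\log(NmLe/\beta))$ plays of its profile. Each agent estimates $r_i^\pi(a)$ by its average payoff over the plays in which it chose $a$.

By Chernoff and union bounds, with probability at least $1-\beta/2$ every estimate in every epoch $e$ is accurate to $\rho_e$. It therefore suffices to analyze the process in which inaccurate estimates are replaced by exact values.

We make one further change to the rule. A sleeping agent skips the test, and does not complain, if its estimate is within $2\rho_{e-1}$ in every entry of its estimate from the last round of epoch $e-1$.

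Property (P2) holds because these stored estimates are fixed during the epoch. Property (P3) holds because estimates at the same profile in epochs $e-1$ and $e$ differ by at most $2\rho_{e-1}$.

For (P1), consider an agent that skips the test. Trace back to the last end of an epoch at which it actually took the test. It passed then, and its policy has not changed since. The estimate used in that test is within $\rho_1+2\sum_e\rho_e<\delta$ of its current marginalized utility, as (P1) requires.

By (3), $\lceil(4/q)\log(2/\beta)\rceil$ epochs suffice with probability $1-\beta/2$. Summing their lengths gives the bound. ∎

### C.2 Proof of Corollary 3.3

Each agent runs one copy of Algorithm 1 for each pair of a step and a state. The copy uses the payoff $Q_i/H$, the energy bound $k$ and the accuracy $\epsilon/H^2$. Each stage game is at all times a $k$-team game, and it depends only on the policies at later steps.

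Once all copies at later steps have settled, each copy at the current step faces a fixed game. The proof of (3) used the earlier history only through $\gamma$-mixedness and $|B|\le n$, and both still hold. So $O(q^{-1}\log(2SH/\beta))$ further epochs settle every state at this step, with probability $1-\beta/H$. Apply this backward over the $H$ steps. The factors depending on $H$ are absorbed by $\exp(O(D'))$.

At the end, a deviation at a single step gains at most $\epsilon/H$. By backward induction, any deviation gains at most $\epsilon$ from any state and step. ∎

## Appendix D. Proof of Theorem 3.5

Notation introduced in this appendix is local to it. For $z\in\mathbb R^d$, write $|z|=\|z\|_1/d$. Let $\eta=0.01$.

### D.1 A hard fixed-point problem

**Lemma D.1.** *For all large $d$ there is a random map $G:[-1,1]^d\to[-1,1]^d$ with the following properties.*

1. *$\|G(z)-G(z')\|_\infty\le C|z-z'|$ for an absolute constant $C$.*
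2. *With $T=\lfloor e^{\eta^2d/8}\rfloor$, an algorithm that evaluates $G$ at most $T/4$ times finds a point with $|G(z)-z|\le\eta$ with probability at most $0.1$.*

*Proof.* Draw $v_0,\dots,v_T$ independently and uniformly from $\{\pm1\}^d$, and put $w_t(z)=(z\cdot v_t/d-\eta)_+$.

For $\sigma\in[0,T]$, let $\Gamma(\sigma)\in\mathbb R^{T+1}$ have entries $(1-|\sigma-t|)_+$. This is the piecewise linear path through the unit vectors. Arguments outside $[0,T]$ are clipped. Let $\rho=\rho(z)$ be the $\ell_\infty$ distance from $w(z)$ to the path.

If $\rho\le0.12$, the vector $(w-0.12)_+$ is supported on at most two consecutive indices and has mass at least $0.52$. Its normalization is therefore $\Gamma(\sigma)$ for a unique $\sigma=\sigma(z)\in[0,T]$. Define $G(z)=\sum_t\Lambda_t(z)v_t$, where
$$\Lambda(z)=\begin{cases}\Gamma(\sigma+2),&\rho\le0.04,\\ \Gamma(\sigma+6-100\rho),&0.04\le\rho\le0.08,\\ (3-25\rho)\,\Gamma(\sigma-2)+(25\rho-2)\,\Gamma(0),&0.08\le\rho\le0.12,\\ \Gamma(0),&\rho\ge0.12.\end{cases}$$

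*Lipschitz bound.* Both $w$ (in $\ell_\infty$) and $\rho$ are 1-Lipschitz with respect to $|\cdot|$. On $\{\rho\le0.12\}$, the normalized vector $\Gamma(\sigma(z))$ is $O(1)$-Lipschitz. For $\sigma,\sigma'\in[0,T]$,
$$\tfrac12\min\{|\sigma-\sigma'|,1\}\le\|\Gamma(\sigma)-\Gamma(\sigma')\|_1\le2\min\{|\sigma-\sigma'|,1\}.$$
So each branch of $\Lambda$ is $O(1)$-Lipschitz into $\ell_1$. The branches agree where they meet, which proves item 1.

*Approximate fixed points.* Assume $|v_t\cdot v_{t'}|\le\eta d$ for all $t\neq t'$. Then $|G(z)-z|\le\eta$ implies $\|w-\Lambda\|_\infty\le0.03$.

If $\rho\le0.04$ and $\sigma\le T-2$, or if $0.08\le\rho\le0.12$ and $\sigma>2$, then $\Lambda$ vanishes on the support of $\Gamma(\sigma)$. But $w>0.12$ on that support, a contradiction. In every other case with $\rho\ge0.04$, the vector $\Lambda$ lies on the path, so $\|w-\Lambda\|_\infty\ge0.04$, again a contradiction. Hence $\sigma>T-2$, and $w_{T-1}(z)+w_T(z)>0$.

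*Query bound.* Treat the output as a final query. Consider a modified run in which query $j$ is answered after setting $w_t=0$ for all $t>2j$. That answer involves only $v_0,\dots,v_{2j+2}$. By induction, query $j$ of the modified run is independent of $(v_t)_{t>2j}$.

By Hoeffding's inequality, except with probability $O(T^2e^{-\eta^2d/2})\le0.1$, the assumption on the inner products holds and every entry that was set to zero was already zero. In that case the modified run equals the true run, and the output has $w_{T-1}=w_T=0$. ∎

### D.2 The game

Let $J$ be a large absolute constant. Constants in $O(\cdot)$ in this subsection and the next do not depend on $J$. Set
$$b=\lfloor\log_2m\rfloor,\quad g=\lfloor k/2\rfloor,\quad h=\Big\lfloor\frac1{J^3\epsilon^2}\Big\rfloor,\quad d=ghb,\quad\zeta=\frac1{\sqrt J},\quad\omega=\frac1{J\sqrt h}.$$
Then $\epsilon\le\zeta\omega$ and $\omega\le\zeta$.

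Label the actions by a surjection onto $\{\pm1\}^b$. Split the $d$ coordinates into $g$ groups, each consisting of $h$ blocks of length $b$. Each block has $J$ *$x$-workers* and $J$ *$y$-workers*. Their average labels define vectors $x,y\in[-1,1]^d$.

Each group has two partner teams, one containing its $x$-workers and the other its $y$-workers. Write $\bar\tau$ for the partner of team $\tau$. Team $\tau$ controls a vector $z^\tau\in[-1,1]^{hb}$, which is its group's part of $x$ or $y$. Its *goal* $\hat z^\tau$ is the corresponding part of $y$ for an $x$-team, and of $G(x)$ for a $y$-team. A team's goal does not depend on its own workers. Define the *phase*
$$\phi_\tau=-\frac{\|z^\tau-\hat z^\tau\|_2^2}{2b\sqrt h}.$$

We want the workers to maximize $\phi_\tau$, but its range is of order $\sqrt h$. We therefore wrap it around a circle and let two additional agents track it. These *trackers* belong to team $\bar\tau$, and the first bits of their labels are denoted $\xi_\tau,\xi'_\tau$. The utility of team $\tau$ is
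$$u_\tau=\frac12+\frac16\Big[\xi_\tau\sin\phi_\tau-\xi_\tau'\cos\phi_\tau+\zeta\big(\xi_{\bar\tau}\cos\phi_{\bar\tau}+\xi'_{\bar\tau}\sin\phi_{\bar\tau}\big)\Big]\in[0,1].$$
The game has $2g\le k$ teams and $N=2g(hJ+2)$ agents. One evaluation of $G$ answers one payoff query.

### D.3 Every equilibrium reveals a fixed point

Fix an $\epsilon$-NE, and take all expectations under it.

**Phases concentrate.** A worker changes its own team's phase by at most $4\omega$. A $y$-worker changes its partner team's phase by at most $4\omega$. An $x$-worker moves $x$ by at most $2/(Jgh)$ in the norm $|\cdot|$, so it changes each $y$-team's phase by $O(\omega/g)$. There are no other dependencies. The Efron–Stein inequality gives
$$\operatorname{Var}\phi_\tau=O(hJ\omega^2)=O(\zeta^2).$$

**Trackers follow the phase.** The equilibrium condition for the first tracker gives
$$\mathbb E\xi_\tau\cdot\mathbb E\cos\phi_\tau\ge|\mathbb E\cos\phi_\tau|-6\epsilon/\zeta ,$$
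and the second tracker satisfies the same inequality with sine in place of cosine. Put $\theta=\mathbb E\phi_\tau$. For large $J$,
$$c_\tau:=\mathbb E\xi_\tau\cos\theta+\mathbb E\xi'_\tau\sin\theta\ge|\cos\theta|+|\sin\theta|-O(\zeta)\ge\tfrac12 .$$

**Workers approach their goal.** Suppose a worker of team $\tau$ deviates, changing $\phi_\tau$ by $\Delta$, where $|\Delta|\le4\omega$. Average over the trackers and expand the first two terms in the bracket defining $u_\tau$. Their derivative at $\theta$ is $c_\tau$, and their second derivative is bounded. The remaining term changes by $O(\zeta\omega)$. So six times the worker's gain equals $c_\tau\mathbb E\Delta+O(\zeta\omega)$. Since the gain is at most $\epsilon\le\zeta\omega$,
$$\mathbb E\Delta\le O(\zeta\omega).\tag{5}$$

Let a worker in block $j$ replace its label $\lambda$ by an independent label $\lambda'$ with mean $\mathbb E\hat z_j^\tau$. Expanding the square gives
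$$\Delta\ge\frac\omega b\,(\hat z_j^\tau-z_j^\tau)\cdot(\lambda'-\lambda)-\frac{2\omega}J .$$
Take expectations and average over the team's $hJ$ workers. The labels in block $j$ average to $z_j^\tau$, and $\hat z^\tau$ is independent of $z^\tau$. Hence the average of $\mathbb E\Delta$ is at least
$$\omega\Big(\frac{\|\mathbb E\hat z^\tau-\mathbb Ez^\tau\|_2^2}{hb}-\frac2J\Big).$$
Comparing with (5) and summing over the teams yields
$$\|\mathbb Ex-\mathbb Ey\|_2^2+\|\mathbb Ey-\mathbb EG(x)\|_2^2=O(\zeta d).$$

Each coordinate of $x$ is an average of $J$ independent signs, so $\mathbb E|x-\mathbb Ex|\le\zeta$. By the Lipschitz bound on $G$,
$$|G(\mathbb Ex)-\mathbb Ex|=O(\sqrt\zeta),$$
which is at most $\eta$ for large $J$.

### D.4 Counting queries

The point $\mathbb Ex$ can be computed from the equilibrium without any query. For small $\epsilon_0$, Lemma D.1 therefore forces more than $T/4=m^{\Omega(k/\epsilon^2)}$ payoff queries.

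Finally, suppose an algorithm succeeds with $Q$ mixed-profile queries whenever the feedback error is at most $\delta'$. Answer each new profile by empirical averages, using $O(Nm\,\delta'^{-2}\log(NmQ))$ payoff queries, and reuse the answer if a profile is repeated. With probability $0.9$ all answers are accurate to $\delta'$, so the simulation succeeds with probability at least $0.4$. Lemma D.1 then gives
$$QNm\,\delta'^{-2}\log(NmQ)=\Omega(T).$$
For sufficiently small $c$ and $\epsilon_0$, and $\delta'\ge m^{-ck/\epsilon^2}$, this implies $Q\ge m^{ck/\epsilon^2}$. ∎

## References

- [ABH24] P. Alatur, A. Barakat, N. He. Independent policy mirror descent for Markov potential games: scaling to large number of players. arXiv:2408.08075.
- [APSY26] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139.
- [AS00] N. Al-Najjar, R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.
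- [Bab12] Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 2012.
- [Bab16] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- [BBP14] Y. Babichenko, S. Barman, R. Peretz. Simple approximate equilibria in large games. *EC*, 2014.
- [BC26] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.
- [BCCH26] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
- [CaCC06] L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC*, 2006.
- [CCC22] S. Cen, F. Chen, Y. Chi. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. arXiv:2204.05466.
- [DP07] C. Daskalakis, C. Papadimitriou. Computing equilibria in anonymous games. *FOCS*, 2007.
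- [DP09] C. Daskalakis, C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. *STOC*, 2009.
- [DWZJ22] D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. arXiv:2202.04129.
- [FLP98] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? *J. Economic Theory*, 1998.
- [FY06] D. Foster, H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.
- [GL07] F. Germano, G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 2007.
- [GMW16] P. Goldberg, F. Marmolejo-Cossío, Z. S. Wu. Logarithmic query complexity for approximate Nash computation in large games. arXiv:1610.08906.
- [HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
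- [KM02] M. Kearns, Y. Mansour. Efficient Nash computation in large population games with bounded influence. *UAI*, 2002.
- [LMM03] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- [Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- [SLZKS23] Y. Sun, T. Liu, R. Zhou, P. R. Kumar, S. Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. arXiv:2310.09727.
- [YAPY24] B. Yongacoglu, G. Arslan, L. Pavel, S. Yüksel. Paths to equilibrium in games. *NeurIPS*, 2024.
- [YAY23] B. Yongacoglu, G. Arslan, S. Yüksel. Satisficing paths and independent multi-agent reinforcement learning in stochastic games. arXiv:2110.04638.
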